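\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\s}{\mathbf{s}}
\newcommand{\points}{\mathcal{P}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of Approximate Stability\\
for Greedy Routing Networks in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the network creation game of Berger, Friedrich, Lenzner, Machaira and Ruff,
selfish agents buy directed edges at a uniform price. They also pay for the
stretch of their greedy routing paths, with a large penalty for every missing
path. The main result for this game says that every instance in the Euclidean
plane has an efficiently computable $5$-approximate Nash equilibrium. Its proof
combines a tight bound for routing in $\Theta$-graphs with a case distinction on
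the position of each agent.

We give a short, self-contained proof that needs neither. Every agent scans the
others from near to far and buys an edge whenever it forms an angle of more than
$45^\circ$ with all edges that the agent has bought so far. The triangle
inequality bounds the stretch, and the pigeonhole principle shows that one edge
of a deviating strategy can replace at most four of these edges. The argument
also lowers the factor in the plane from $5$ to $4.27$.
\end{abstract}

\section{Introduction}

A device that knows the positions of its neighbors can forward a packet without
a routing table: it passes the packet to a neighbor that is nearer to the
destination. How well this \emph{greedy routing} works depends on which links
exist. If the devices have to pay for their own links, then each of them weighs
the price of a link against the detours that it avoids.

Berger et al.~\cite{BFLMR} model this conflict as a game. They show that in the
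Euclidean plane exact equilibria may fail to exist and best responses are
NP-hard to compute. Their main result is positive: there is always a network in
which no agent can lower its cost by more than a factor of $5$. In this paper we
derive this result from first principles.

\subsection{Model and Preliminaries}

We use the model of~\cite{BFLMR}. The agents form a set $\points$ of $n\ge2$
distinct points in the plane, and $d$ is the Euclidean distance. By
$\angle vut\in[0,\pi]$ we denote the angle between the rays from $u$ through $v$
and through $t$. A \emph{strategy} of agent $u$ is a set
$S_u\subseteq\points\setminus\{u\}$. A \emph{strategy-profile}
$\s=(S_u)_{u\in\points}$ defines the directed network $G(\s)$ that has an edge
$(u,v)$ of length $d(u,v)$ for every $v\in S_u$.

A directed path to $t$ is \emph{greedy} if each of its edges strictly decreases
the distance to $t$. For $u\ne t$, let $\mathrm{stretch}_{G(\s)}(u,t)$ be the
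length of a shortest greedy path from $u$ to $t$ divided by $d(u,t)$. This ratio
is at least $1$. If there is no such path, then the stretch is a penalty $Z$.
For an edge price $\alpha>0$, the \emph{cost} of agent $u$ is
\[
 c_u(\s)=\alpha|S_u|+\sum_{t\in\points\setminus\{u\}}
 \mathrm{stretch}_{G(\s)}(u,t).
\]
In~\cite{BFLMR} the penalty is an arbitrarily large number. For us, any
$Z\ge(\alpha+5)n$ suffices, and we assume this throughout.

The network $G(\s)$ is a \emph{$\beta$-approximate Nash equilibrium}
($\beta$-NE) if $c_u(\s)\le\beta\,c_u(\s')$ holds for every agent $u$ and every
profile $\s'$ that differs from $\s$ only in the strategy of $u$.

\subsection{Related Work}

Network creation games go back to Fabrikant et al.~\cite{FLMPS}. Moscibroda,
Schmid and Wattenhofer~\cite{MSW} studied the above cost function with shortest
paths in place of greedy paths. Guly\'as et al.~\cite{GBKRK} and Lenzner and
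Machaira~\cite{LM} consider agents that need greedy paths but do not pay for
their stretch.

Closest to our work is the proof of Berger et al.~\cite[Theorem~4.5]{BFLMR},
which is the only earlier proof of the $5$-NE result that we know of. It uses
the $\Theta_8$-graph, in which every node has at most one edge into each of
eight fixed cones. The stretch bound $1+\sqrt2$ is imported from the tight
analysis of Bose et al.~\cite{BDMRV}. The edges are then counted in two cases.
If all other agents lie in a half-plane whose boundary contains $u$, then up to
five edges of $u$ are compared with at least one edge of a best response.
Otherwise, up to eight edges are compared with at least two. The weaker stretch
bound of Ruppert and Seidel~\cite{RS} could be substituted in that proof, but
the two cases and the factor $5$ would remain. In fact, the factor $5$ cannot be
improved with $\Theta_k$-graphs for any $k\ge7$~\cite[Theorem~4.6]{BFLMR}.

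The network that we use is not new. Repeatedly linking to the nearest remaining
point and discarding a region around it is the idea of the half-space proximal
graph of Ch\'avez et al.~\cite{CDKOSTU}. Up to boundary conventions, our network
is the graph $G_\lambda^\theta$ of Bose, Carmi, Couture, Smid and
Xu~\cite{BCCSX} with $\theta=\pi/4$ and $1/\sqrt2<\lambda<1$. They prove that
these graphs have bounded degree and admit local routing with bounded stretch.
Pruning by angle also appears in nearest neighbor search~\cite{FWC}. The
estimate in Lemma~\ref{lem:stretch} is the standard one for Yao
graphs~\cite{Yao}; see~\cite{BDDOSSW,NS}. Finally, the fact that a greedy path
cannot start at an obtuse angle to its target is already used in~\cite{BFLMR}.
We prove everything that we need, so none of these results is assumed.

\subsection{Our Contribution}

Our contribution is the observation that angular separation gives approximate
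stability directly. Two edges of a $\Theta$-graph can be almost parallel, since
they may lie on either side of a cone boundary. We instead keep the edges of
each agent more than $\pi/4$ apart. Then a single charging argument
(Lemma~\ref{lem:edges}) compares them with any deviation that avoids the
penalty, wherever the agent lies and however many edges the deviation has.

This yields the theorem of Berger et al., for all $\alpha>0$ and all planar point
sets, with a smaller factor. It also responds to their question about other ways
to construct approximate equilibria in the Euclidean setting.
Table~\ref{tab:overview} compares the two proofs. Note that the
$\Theta_8$-graph retains the better guarantee on the stretch itself.

\begin{table}[ht]
\centering
\caption{The two proofs for the Euclidean plane.}
\label{tab:overview}
\smallskip
\begin{tabular}{lcc}
\toprule
 & \textbf{Berger et al.~\cite{BFLMR}} & \textbf{This paper}\\
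\midrule
\textbf{Stretch} & $1+\sqrt2$, cited from~\cite{BDMRV}
                 & $4.27$, triangle inequality\\
\textbf{Edgecost ratio} & $5$, two cases & $4$, pigeonhole principle\\
\textbf{Approx-NE} & $5$ & $4.27$\\
\bottomrule
\end{tabular}
\end{table}

\section{Euclidean Metrics}

Every agent $u$ chooses its strategy by the following rule.
\begin{quote}
Start with $S_u=\emptyset$ and scan the other agents by nondecreasing distance
from $u$, breaking ties arbitrarily. Add the scanned agent $t$ to $S_u$, unless
$S_u$ already contains some $v$ with $\angle vut\le\pi/4$.
\end{quote}
From now on, $\s$ is the resulting profile. The rule guarantees two properties.
\begin{enumerate}
\item[(i)] For every agent $t\ne u$ there is a $v\in S_u$, possibly $v=t$, with
$d(u,v)\le d(u,t)$ and $\angle vut\le\pi/4$.
\item[(ii)] Any two distinct $v,w\in S_u$ satisfy $\angle vuw>\pi/4$.
\end{enumerate}

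\subsubsection*{Approximate Equilibria}

Let $\beta=1/(1-2\sin\frac{\pi}{8})$, so that $4<\beta<4.27$. Property~(i)
bounds the stretch, and property~(ii) bounds the number of edges.

\begin{lemma}\label{lem:stretch}
In $G(\s)$, every agent $u$ has a greedy path of length at most $\beta\,d(u,t)$
to every other agent $t$.
\end{lemma}

\begin{proof}
Take $v$ as in~(i), and let $p$ be the point of the segment $ut$ with
$d(u,p)=d(u,v)$. Then $vp$ is a chord of a circle around $u$ and subtends an
angle of at most $\pi/4$. Hence
\[
 d(v,t)\le d(v,p)+d(p,t)\le 2\sin\tfrac{\pi}{8}\cdot d(u,v)+d(u,t)-d(u,v),
\]
which rearranges to
\begin{equation}\label{eq:progress}
 d(u,v)\le\beta\,\bigl(d(u,t)-d(v,t)\bigr).
\end{equation}
In particular, $v$ is strictly closer to $t$ than $u$ is. Since $\points$ is
finite, repeating this step from $v$ gives a greedy path to $t$. Summing
\eqref{eq:progress} over its edges bounds its length by $\beta\,d(u,t)$.
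\end{proof}

\begin{lemma}\label{lem:edges}
If agent $u$ switches from $S_u$ to a strategy $S'_u$ and still has greedy paths
to all other agents, then $|S_u|\le4|S'_u|$.
\end{lemma}

\begin{proof}
Charge each $v\in S_u$ to the first hop $x\in S'_u$ of a greedy path from $u$ to
$v$ after the switch. Since $d(x,v)<d(u,v)$, the law of cosines gives
$\angle xuv<\pi/2$. Thus, seen from $u$, the directions of all agents charged to
$x$ lie in an open half-circle. Among any five such directions, two are less
than $\pi/4$ apart. By~(ii), at most four agents are charged to $x$.
\end{proof}

The main result follows by adding the two bounds.

\begin{theorem}\label{thm:main}
For every set of $n$ agents in the Euclidean plane, every $\alpha>0$ and every
penalty $Z\ge(\alpha+5)n$, the network $G(\s)$ is a $\beta$-NE with
$\beta<4.27$. In particular, it is a $5$-NE.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:stretch}, we have $c_u(\s)\le\alpha|S_u|+\beta(n-1)<Z$ for
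every agent $u$. Hence a deviation that incurs the penalty does not help $u$.
For any other deviation $S'_u$, with resulting profile $\s'$,
Lemma~\ref{lem:edges} gives
\[
 c_u(\s)\le4\alpha|S'_u|+\beta(n-1)
 \le\beta\bigl(\alpha|S'_u|+n-1\bigr)\le\beta\,c_u(\s'),
\]
where the last step holds because every stretch is at least $1$.
\end{proof}

\subsubsection*{Computational Complexity}

The equilibrium is also easy to find.

\begin{corollary}
In the plane, $G(\s)$ has out-degree at most $7$ and can be computed from the
coordinates with $O(n^2)$ arithmetic operations and comparisons.
\end{corollary}

\begin{proof}
Among any eight directions, two are at most $\pi/4$ apart, so~(ii) gives
$|S_u|\le7$. The rule can therefore be carried out in at most seven rounds of
$O(n)$ operations: add the nearest remaining agent $v$ to $S_u$, and discard all
$t$ with $\angle vut\le\pi/4$, including $v$. No square roots are needed.
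Distances are compared via their squares, and for $a=v-u$ and $b=t-u$ the angle
test reads $\langle a,b\rangle\ge0$ and
$2\langle a,b\rangle^2\ge\|a\|^2\|b\|^2$.
\end{proof}

\subsubsection*{Higher Dimensions}

The rule makes sense in every dimension, and only the edge count changes.

\begin{corollary}
For agents in $\mathbb{R}^D$ with $D\ge2$, every $\alpha>0$ and every
$Z\ge(\alpha+5)n$, the network $G(\s)$ is a $4^D$-NE.
\end{corollary}

\begin{proof}
The proof of Lemma~\ref{lem:stretch} holds in any dimension. By~(ii), the unit
vectors in the directions of the edges of $u$ are pairwise more than
$2\sin\frac{\pi}{8}>\frac23$ apart. The balls of radius $\frac13$ around them
are disjoint and lie in a ball of radius $\frac43$, so $|S_u|\le4^D$ by
comparing volumes. A deviation $S'_u$ that avoids the penalty is nonempty, and
thus $|S_u|\le4^D|S'_u|$. Since $\beta<4^D$, we can conclude as in
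Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

Approximate stability in the plane rests on two elementary facts. An edge that
points within $\pi/4$ of a target and is no longer than the distance to it makes
progress proportional to its length. Moreover, an open half-circle holds at most
four directions that are pairwise more than $\pi/4$ apart. We do not claim that
the resulting factor is optimal. It remains open which factor is best possible
in the plane, and whether a factor independent of the dimension can be achieved.

\end{document}
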